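# Small Approximate Pareto Sets with Bounded Integer Weights: Nearly Tight Running Times under ETH for Four or More Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanusse, Ilcinkas and Lentz asked whether the minimum size of a $(1+\varepsilon)$-Pareto set of paths can be approximated within a constant factor in polynomial time when the arc weights are bounded. For integer weights and at most three criteria, known results give a positive answer.

We show that, under the Exponential Time Hypothesis (ETH), the answer is negative for every fixed number $d\ge4$ of criteria. For every fixed rational $\varepsilon>0$, any constant-factor approximation needs time $2^{(\log n)^{d-2-o(1)}}$, even on acyclic graphs with weights in $\{0,1\}$. The exponent $d-2$ is optimal: for fixed $\varepsilon$ and bounded integer weights, we obtain the factor $d+2$ in time $2^{O((\log n)^{d-2}\log\log n)}$, using Pareto paths only. When the weights are bounded positive integers and $\varepsilon$ is part of the input, both bounds hold with $1/\varepsilon$ in place of $\log n$, up to polynomial factors.

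**Keywords and phrases** Pareto set, multicriteria shortest paths, hardness of approximation, quasi-polynomial time

## 1 Introduction

### 1.1 Context and Motivation

When routes are compared on several criteria, there can be far more optimal trade-offs than a traveler can inspect. A $(1+\varepsilon)$-Pareto set summarizes them: every route is matched, up to a factor $1+\varepsilon$ on each criterion, by a route of the summary. Two summaries of the same accuracy can have very different sizes, so one would like to compute a nearly smallest one.

Hanusse, Ilcinkas and Lentz [8] designed two algorithms, Sector and Frame, whose running times are governed by the size of their output. They observed that this output can be much larger than the minimum size $S^*_\varepsilon$. They asked whether $S^*_\varepsilon$ has a polynomial-time constant approximation when the largest weight $C$ is bounded.

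There are reasons to hope so. With bounded integer weights, the exact Pareto sets can be listed in polynomial time, and it only remains to select among their elements. If $\varepsilon$ is also fixed, as in the experiments of [8] with $\varepsilon=1$, only polylogarithmically many paths per destination have to be selected. We show that under ETH this selection takes superpolynomial time from four criteria on, and we determine its cost in each of these dimensions.

### 1.2 Problem Description and State of the Art

#### 1.2.1 Smallest Approximate Pareto Sets

The input is a directed graph with $n$ vertices and a source $s$. Each arc has a weight in $\{0,\dots,C\}^d$, and the cost of a path is the sum of its weights. The dimension $d$ is a constant and $\varepsilon>0$ is rational.

A vector $q$ *covers* a vector $p$ if $q_i\le(1+\varepsilon)p_i$ for all $i$. A *$(1+\varepsilon)$-Pareto set* for a vertex $v$ is a set of incomparable $s$–$v$ paths whose costs cover the costs of all $s$–$v$ paths. Let $S^*_{v,\varepsilon}$ be its minimum size, and let $S^*_\varepsilon=\sum_v S^*_{v,\varepsilon}$. Following [8], a solution is *Pareto compatible* if it contains only Pareto paths.

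A *$\rho$-approximation* returns a $(1+\varepsilon)$-Pareto set for every vertex, with total size at most $\rho S^*_\varepsilon$. Our lower bounds also apply to algorithms that only return a number between $S^*_\varepsilon$ and $\rho S^*_\varepsilon$.

#### 1.2.2 Known Bounds

Papadimitriou and Yannakakis [16] showed that $S^*_{v,\varepsilon}=O((\log(nC)/\varepsilon)^{d-1})$ for $\varepsilon\le 1$. Vassilvitskii and Yannakakis [18] studied how to approach the minimum size. For bicriteria shortest paths, Diakonikolas and Yannakakis [5] obtained the factor 2 and proved that improving it is NP-hard. Their reduction starts from Partition and needs very large weights.

With bounded integer weights, the problem reduces to the case of an explicit list of points. Koltun and Papadimitriou [10] solved that case exactly for $d=2$. For $d=3$ they proved NP-hardness and gave a polynomial-time constant approximation. For $d\ge4$, the method of Brönnimann and Goodrich [3] gives a factor logarithmic in the optimum (see [5]), and the examples of Pach and Tardos [15] show that the general bound on nets behind this method cannot be improved. For fixed $\varepsilon$ and $C$, exhaustive search finds an optimum in time $2^{O((\log n)^d)}$. We know of no earlier lower bound excluding all constant factors in this setting.

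Constant factors have recently been excluded for other geometric covering problems, such as hitting lines [19]. Results of that kind do not directly transfer to a fixed $\varepsilon$. Each criterion has only $O(\log n)$ distinguishable orders of magnitude, and two paths with the same orders of magnitude cover each other.

### 1.3 Contributions

We prove a lower bound under ETH, and we give an algorithm, called Slab, that nearly meets it. Table 1 gathers the results.

| Weights | Accuracy | Factor | Running time | Ref. |
|---|---|---|---|---|
| $\{0,1\}$ | any fixed $\varepsilon$ | any constant | not $2^{O((\log n)^{d-2-\gamma})}$, under ETH | Theorem 10(a) |
| $\{0,\dots,C\}$ | any fixed $\varepsilon$ | $d+2$ | $2^{O((\log n)^{d-2}\log\log n)}\cdot\mathrm{poly}$ | Theorem 14 |
| $\{1,2\}$ | $\varepsilon\le\frac12$ in the input | any constant | not $2^{O((1/\varepsilon)^{d-2-\gamma})}\cdot\mathrm{poly}$, under ETH | Theorem 10(b) |
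| $\{1,\dots,C\}$ | $\varepsilon\le\frac12$ in the input | $d+2$ | $2^{O((1/\varepsilon)^{d-2}\log(1/\varepsilon))}\cdot\mathrm{poly}$ | Theorem 14 |

**Table 1** Results for fixed $d\ge4$, fixed $C$ and any $\gamma\in(0,1]$. Here poly is a polynomial in the input size.

Under ETH, the first line answers the question of [8] negatively, already for $d=4$, $C=1$ and $\varepsilon=1$. By [10], no smaller dimension is possible with integer weights. Slab is Pareto compatible, whereas the lower bounds hold for all algorithms. Pareto compatibility therefore does not change the exponent.

The exponent has a geometric explanation. With $L$ orders of magnitude per criterion, a smallest solution may contain about $L^{d-1}$ paths. We show that it splits into almost independent parts of size $O(L^{d-2})$. Conversely, we encode a sparse constraint system with about $L^{d-2}$ variables within $L$ orders of magnitude, while keeping an arbitrarily large constant gap.

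The reduction uses the covering test of Lund and Yannakakis [11] and the digit-reversal representation of Pach and Tardos [15]. Deriving quasi-polynomial bounds from ETH through reductions of subexponential size follows [1, 12]. Other tools are credited where they appear.

## 2 Preliminaries

**Notations.** We write $[R]=\{1,\dots,R\}$. For finite sets $D\subseteq P\subset\mathbb N^d$, let $\mathrm{opt}(D,P)$ be the least number of points of $P$ that together cover $D$, and let $\mathrm{opt}(P)=\mathrm{opt}(P,P)$. A minimum cover consists of incomparable points. Replacing a point by one that dominates it preserves a cover. Hence $S^*_{v,\varepsilon}=\mathrm{opt}(P)$ for any finite set $P$ of costs of $s$–$v$ paths that includes all the Pareto costs.

**ETH and Label Cover.** ETH, together with the sparsification lemma [9], implies that 3-SAT formulas with $\nu$ variables and clauses in total cannot be decided in time $2^{o(\nu)}$.

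A *Label Cover* instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[R]\to[R]$ on each edge. A labeling $\psi:U\cup V\to[R]$ satisfies an edge $e$ from $u\in U$ to $v\in V$ if $\pi_e(\psi(u))=\psi(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

▶ **Theorem 1** (Moshkovitz and Raz [14]; see [12, Theorem 10]). *For every fixed $\delta>0$, there are a constant $R$ and a polynomial-time reduction from 3-SAT formulas of size $\nu$ to biregular Label Cover instances with alphabet $[R]$ and $\nu^{1+o(1)}$ edges. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

An instance is *$(m,\Delta)$-regular* if each side has $m$ vertices and all degrees equal $\Delta$. A biregular instance with $m$ edges and degrees $\Delta_U,\Delta_V$ can be made $(m,\Delta_U\Delta_V)$-regular. Take $\Delta_U$ copies of each vertex of $U$ and $\Delta_V$ copies of each vertex of $V$, and repeat each edge between all copies of its ends. The value is unchanged: a labeling extends to the copies, and a labeling of the copies yields one of the same expected value by choosing a random copy of each vertex.

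**Marked lines.** Given the constant $R$, set
$$k=2R,\qquad \eta=2^{-8R},\qquad c=8k\eta^{-4},\qquad Z=\{0,\dots,c-1\}^k .$$
A *$j$-line* is a set of $c$ points of $Z$ that agree outside coordinate $j$. There are $K=c^{k-1}$ lines in each direction. A *$j$-function* is a real function on $Z$ that is constant on $j$-lines. Writing $\mathbb E$ for the average over $Z$, we define, for a $j$-function $f$,
$$\|f\|_j=\max\Big|\,\mathbb E\Big[f\prod_{i\ne j}\chi_i\Big]\Big|,$$
where each $\chi_i$ ranges over the $i$-functions with values in $[0,1]$. In particular $|\mathbb Ef|\le\|f\|_j$.

We will mark about half of the lines, so that any set of marked lines resembles a fractional set of arbitrary lines. This is a case of the dense model theorem of Green and Tao [7]. We include a proof, which follows the duality argument of [6, 17].

▶ **Lemma 2.** *For each $j\in[k]$ there is a $j$-function $g_j:Z\to\{0,1\}$ such that:*

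1. *$\|g_j-\frac12\|_j\le\eta$;*
2. *for every $j$-function $f$ with $0\le f\le g_j$, some $j$-function $\tilde f:Z\to[0,1]$ satisfies $\|f-\frac12\tilde f\|_j\le\eta$.*

**Proof.** Let $\Phi$ be the set of functions $\pm\prod_{i\ne j}\chi_i$, where $\chi_i:Z\to\{0,1\}$ depends on neither coordinate $i$ nor coordinate $j$. Then $|\Phi|\le2^{kc^{k-2}}$. By conditioning on coordinate $j$ and using multilinearity, we get $\|f\|_j=\max_{\phi\in\Phi}\mathbb E[f\phi]$ for every $j$-function $f$.

Choose $g_j$ by tossing a fair coin for each $j$-line. Let $\phi'$ be an average of $\eta^{-2}$ members of $\Phi$, with repetitions allowed, and let $\phi'_+=\max(\phi',0)$. Hoeffding's inequality gives
$$\Pr\Big[\big|\mathbb E[(g_j-\tfrac12)\phi'_+]\big|>\eta/2\Big]\le2e^{-K\eta^2/2}=2e^{-4k\eta^{-2}c^{k-2}} .$$
There are at most $2^{k\eta^{-2}c^{k-2}}$ such averages, so some $g_j$ avoids all these events.

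Let $\phi$ belong to the convex hull of $\Phi$. Averaging $\eta^{-2}$ independent samples from its convex combination gives a function with mean $\phi$ and pointwise variance at most $\eta^2$. Hence some average $\phi'$ satisfies $\mathbb E|\phi-\phi'|\le\eta$. Since $|g_j-\frac12|=\frac12$, it follows that
$$\big|\mathbb E[(g_j-\tfrac12)\phi_+]\big|\le\eta. \tag{1}$$
Applying (1) to the nonnegative members of $\Phi$ proves the first item.

For the second item, given $\phi$ in the convex hull, take for $\tilde f$ the indicator of $\{\phi>0\}$. Then
$$\mathbb E[(f-\tfrac12\tilde f)\phi]\le\mathbb E[(g_j-\tfrac12)\phi_+]\le\eta.$$
By the minimax theorem, a single $j$-function $\tilde f:Z\to[0,1]$ achieves the bound $\eta$ for all these $\phi$. ◀

We fix such functions $g_j$. They have constant size, so they can be built into the reduction. A $j$-line is *marked* if $g_j=1$ on it.

## 3 Lower Bound (dimension at least 4)

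Throughout this section, $d\ge4$ and we are given an $(m,\Delta)$-regular Label Cover instance. We turn it into a covering problem, then into cost vectors spanning few orders of magnitude, and finally into a graph.

### 3.1 A Covering Problem with a Large Gap

The vertices of $U$ *own* the directions $1,\dots,R$, and the vertices of $V$ own the directions $R+1,\dots,2R$. Label $a$ corresponds to direction $a$ in the first case and to direction $R+a$ in the second.

▶ **Definition 3.** *A* site *is a triple $(u,v,z)$, where $u\in U$ and $v\in V$ are adjacent and $z\in Z$. It is a* demand *if some edge $e$ joining $u$ and $v$ satisfies*
$$\forall a\in[R],\qquad g_a(z)=1\ \text{ or }\ g_{R+\pi_e(a)}(z)=1 .$$
*A* candidate *is a pair $(w,\ell)$, where $w\in U\cup V$ and $\ell$ is a marked line in a direction owned by $w$. It* serves *the sites $(u,v,z)$ with $w\in\{u,v\}$ and $z\in\ell$.*

Every demand is served by some candidate. Let $\tau$ be the least number of candidates that serve all demands.

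▶ **Proposition 4.** *If the value of the instance is 1, then $\tau\le2mK$. For every $\omega>0$, if $\tau\le\omega mK$, then the value is at least $\frac1{2(8\omega+2)^2}$.*

**Proof.** Given a labeling that satisfies all edges, choose for each vertex all marked lines in the direction of its label. These at most $2mK$ candidates serve all demands.

Conversely, suppose that at most $\omega mK$ chosen candidates serve all demands. For a direction $j$ owned by $w$, let $n_{w,j}$ be the number of $j$-lines chosen for $w$. Let $f_{w,j}$ be the indicator of the union of the marked $j$-lines *not* chosen for $w$, and let $\tilde f_{w,j}$ be given by Lemma 2. For $z\in Z$, define the list $\Gamma_w(z)$ as the set of labels whose direction $j$ satisfies $\tilde f_{w,j}(z)<\frac12$.

*The lists are short.* We have $\mathbb Ef_{w,j}=\mathbb Eg_j-n_{w,j}/K$. Lemma 2 thus gives $\mathbb E[1-\tilde f_{w,j}]\le2n_{w,j}/K+4\eta$, and so
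$$\Pr_z[\tilde f_{w,j}(z)<\tfrac12]\le4n_{w,j}/K+8\eta .$$
Draw $z\in Z$ and an edge $e=uv$ uniformly and independently. By regularity, the expectation of $|\Gamma_u(z)|+|\Gamma_v(z)|$ is at most $4\omega+16R\eta\le4\omega+1$. This sum is therefore at most $16\omega+4$ with probability at least $\frac34$.

*The lists are consistent.* Fix an edge $e=uv$. Write $f_j$ for $f_{u,j}$ if $j\le R$ and for $f_{v,j}$ otherwise, and define $\tilde f_j$ likewise. For $I\subseteq[R]$, let
$$J(I)=\pi_e^{-1}(I)\cup\{R+a: a\in[R]\setminus I\}.$$
The product
$$\prod_{j\in J(I)}f_j\ \prod_{j\notin J(I)}(1-g_j)$$
is identically zero. Indeed, if it were 1 at $z$, then $(u,v,z)$ would be a demand served by no chosen candidate.

Replace the factors one at a time, $f_j$ by $\frac12\tilde f_j$ and $1-g_j$ by $\frac12$. At every stage, the $i$-th factor is an $i$-function with values in $[0,1]$. By Lemma 2, each replacement changes the average by at most $\eta$. Hence
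$$\mathbb E\prod_{j\in J(I)}\tilde f_j\le2^kk\eta. \tag{2}$$
If $\pi_e(\Gamma_u(z))\cap\Gamma_v(z)=\emptyset$, then for $I=\Gamma_v(z)$ all factors in (2) are at least $\frac12$ at $z$. Markov's inequality and a union bound over $I$ show that this happens for at most a fraction
$$2^R\cdot2^{2k}k\eta=2R\cdot2^{-3R}\le\tfrac14$$
of the points $z$.

Consequently, for some $z$, at least half of the edges $e=uv$ satisfy both $\pi_e(\Gamma_u(z))\cap\Gamma_v(z)\neq\emptyset$ and $|\Gamma_u(z)|\cdot|\Gamma_v(z)|\le(8\omega+2)^2$. Give each vertex a random label from its list, or any label if the list is empty. Each of these edges is satisfied with probability at least $(8\omega+2)^{-2}$. ◀

### 3.2 Packing the Instance into Few Levels

Demands will become path costs, so they can themselves be selected. To prevent them from covering each other, we give each one its own combination of orders of magnitude. The next lemma provides short addresses for this purpose.

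▶ **Lemma 5.** *Let $H=2\Delta^2\lceil m^{1/(d-2)}\rceil$. One can compute in polynomial time maps $h_0:U\to\{0,\dots,H-1\}$ and $h_1,\dots,h_{d-3}:V\to\{0,\dots,H-1\}$ such that every adjacent pair $(u,v)$ is determined by $(h_0(u),h_1(v),\dots,h_{d-3}(v))$.*

**Proof.** Let $b=\lceil m^{1/(d-2)}\rceil$. Color $U$ greedily with $\Delta^2$ colors so that vertices with a common neighbor get different colors. Split each color class into as few groups of size at most $b^{d-3}$ as possible. There are at most $\Delta^2+b\le H$ groups, and $h_0(u)$ is the number of the group of $u$.

Two vertices of $V$ *conflict* if they have neighbors in a common group. Each conflicts with fewer than $\Delta^2b^{d-3}\le H^{d-3}$ others. We can thus assign tuples $(h_1(v),\dots,h_{d-3}(v))$ greedily so that conflicting vertices get different tuples.

If two adjacent pairs $(u,v)$ and $(u',v')$ have the same address, then $v=v'$, since otherwise they would conflict. Now $u$ and $u'$ have a common neighbor and the same color, so $u=u'$. ◀

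Write a point of $Z$ as $z=(x,y)$ with $x,y\in\{0,\dots,c-1\}^R$, and let $N=c^R$. We read a word $x$ as an integer of $\{0,\dots,N-1\}$ in both directions:
$$\xi(x)=\sum_{a=1}^Rx_ac^{R-a},\qquad\bar\xi(x)=\sum_{a=1}^Rx_ac^{a-1}.$$
For every axis-parallel line $\ell$ of $\{0,\dots,c-1\}^R$,
$$x\in\ell\iff\min_\ell\xi\le\xi(x)\le\max_\ell\xi\ \text{ and }\ \min_\ell\bar\xi\le\bar\xi(x)\le\max_\ell\bar\xi. \tag{3}$$
Indeed, if $\ell$ has direction $a$, the first condition fixes the digits before $a$, and the second fixes the digits after $a$.

A *position* is a $d$-tuple of integer pairs (*level*, *offset*). Pairs are compared lexicographically, and positions are compared coordinate by coordinate. The level will be an order of magnitude, and the offset a small perturbation. Number the vertices of each side from $0$ to $m-1$, and set
$$W=dH,\qquad\Lambda=WN,\qquad T=mN .$$

▶ **Definition 6.** *The position of a site $(u,v,(x,y))$ is given by the following table.*

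| Coordinate | Level | Offset |
|---|---|---|
| $1$ | $W\bar\xi(y)+h_0(u)$ | $Nu+\xi(x)$ |
| $2$ | $-W\bar\xi(y)-h_0(u)$ | $-Nu-\xi(x)$ |
| $3$ | $W\bar\xi(x)+h_1(v)$ | $Nv+\xi(y)$ |
| $4$ | $-W\bar\xi(x)-\sum_{i=1}^{d-3}h_i(v)$ | $-Nv-\xi(y)$ |
| $i$, for $5\le i\le d$ | $h_{i-3}(v)$ | $0$ |

*The position of a candidate is the coordinate-wise minimum of the positions of the sites it serves.*

*There is also one* guard *for each pair $(u,y)$ and one for each pair $(v,x)$. Its levels are the coordinate-wise minima of the levels of the sites having these two components. All its offsets equal $T$.*

All levels lie in $[-\Lambda,\Lambda]$, and the offsets of sites lie strictly between $-T$ and $T$. The $2mN$ guards will be used to cover the candidates cheaply.

▶ **Lemma 7.** *The positions have the following properties.*

1. *Distinct sites have incomparable level vectors.*
2. *The position of a candidate is at most that of a site if and only if the candidate serves the site.*
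3. *The position of a guard is never at most that of a site.*
4. *For every candidate, some guard has a level vector at most that of the candidate.*

**Proof.** Call $\{1,2\}$ and $\{3,\dots,d\}$ the two *blocks*. In each block, the levels of a site sum to zero. Thus, if the levels of two sites are comparable on a block, they are equal on it. Note also that $h_0(u)$ and $\sum_{i\ge1}h_i(v)$ lie in $[0,W)$.

(1) The levels of a site determine $x$, $y$ and the address of $(u,v)$. By Lemma 5 they determine the site.

(2) One implication is the definition. For the other, first consider a candidate $(u,\ell\times\{y\})$ with $u\in U$, whose position is at most that of a site $(u',v',(x',y'))$.

All sites served by the candidate have the same levels on the first block. The given site must therefore have these levels too, and so $y'=y$. The comparisons in coordinates 1 and 2 are then decided by the offsets:
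$$Nu+\min_\ell\xi\le Nu'+\xi(x')\le Nu+\max_\ell\xi .$$
It follows that $u'=u$ and $\min_\ell\xi\le\xi(x')\le\max_\ell\xi$. The levels in coordinates 3 and 4 give
$$W\bar\xi(x')+W>W\min_\ell\bar\xi\qquad\text{and}\qquad-W\bar\xi(x')>-W\max_\ell\bar\xi-W .$$
So $\min_\ell\bar\xi\le\bar\xi(x')\le\max_\ell\bar\xi$. By (3), $x'\in\ell$, and the site is served.

For a candidate $(v,\{x\}\times\ell)$ with $v\in V$, the blocks exchange their roles. The levels agree on the second block, which gives $x'=x$. The offsets in coordinates 3 and 4 give $v'=v$ and the bounds on $\xi(y')$. The levels in coordinates 1 and 2 give the bounds on $\bar\xi(y')$. By (3), $y'\in\ell$.

(3) The sites defining a guard share their levels on one block. A site above the guard would have the same levels on that block, and hence offsets at least $T$ there. This is impossible.

(4) Take the guard of $(u,y)$ for a candidate $(u,\ell\times\{y\})$, and the guard of $(v,x)$ for a candidate $(v,\{x\}\times\ell)$. Its levels are minima over a larger set of sites. ◀

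### 3.3 From Positions to Paths

Write $1+\varepsilon=\alpha/\beta$ in lowest terms, and let $A=3+\lceil(2T+1)/\varepsilon\rceil$. For $|\lambda|\le\Lambda$ and $|\mu|\le T$, define
$$A_\lambda=A(1+\varepsilon)^{2(\lambda+\Lambda)},\qquad\varphi(\lambda,\mu)=\lceil A_\lambda\rceil+\mu+T .$$
We apply $\varphi$ to a position coordinate by coordinate. A demand with position $\theta$ gets the vector $\beta\varphi(\theta)$. A candidate or guard with position $\theta$ gets the vector $\alpha\varphi(\theta)$. Let $P$ be the set of all these vectors.

▶ **Proposition 8.** *We have $\tau\le\mathrm{opt}(P)\le\tau+2mK$. All coordinates of points of $P$ are integers between $\beta A$ and $(1+\varepsilon)^{4\Lambda+2}\beta A$.*

**Proof.** The choice of $A$ gives $A_\lambda\le\varphi(\lambda,\mu)<(1+\varepsilon)A_\lambda$, which implies the bounds on the coordinates. Since $A_{\lambda+1}=(1+\varepsilon)^2A_\lambda$, the map $\varphi$ is strictly increasing for the lexicographic order, and
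$$\varphi(\lambda,\mu)\le(1+\varepsilon)\varphi(\lambda',\mu')\iff\lambda\le\lambda' .$$
Thus, between two vectors with the same multiplier, covering amounts to comparing levels. Moreover, $\alpha\varphi(\theta)$ covers $\beta\varphi(\theta')$ exactly when $\theta\le\theta'$. Lemma 7 now says that:

- a demand covers no other demand;
- a candidate covers exactly the demands it serves;
- a guard covers no demand;
- every candidate is covered by a guard.

Given a cover of $P$, drop its guards and replace each of its demands by a candidate serving it. The result serves all demands, so $\tau\le\mathrm{opt}(P)$. Conversely, $\tau$ candidates serving all demands, together with the $2mN\le2mK$ guards, cover $P$. ◀

The quantity $S^*_\varepsilon$ is a sum over all vertices. We repeat the destination so that the hard part accounts for a constant fraction of this sum.

▶ **Lemma 9.** *Let $P\subseteq\{3,\dots,M\}^d$ be nonempty. In time polynomial in $|P|$ and $M$, one can build a simple acyclic graph with $2n_0\le2|P|M$ vertices, whose weights are nonzero vectors of $\{0,1\}^d$, such that*
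$$n_0\cdot\mathrm{opt}(P)\le S^*_\varepsilon\le3n_0\cdot\mathrm{opt}(P).$$
*If all coordinates are at least $(M+1)/2$, the weights can instead be taken in $\{1,2\}^d$.*

**Proof.** Create two vertices $s$ and $t$. For each $p\in P$, join them by a new path of cost $p-(1,\dots,1)$, as follows.

- For weights in $\{0,1\}$, use $\max_ip_i-1$ arcs. The $j$-th arc has weight 1 in coordinate $i$ exactly when $j\le p_i-1$.
- For weights in $\{1,2\}$, use $r=\min_ip_i-1$ arcs. The $j$-th arc has weight 2 in coordinate $i$ exactly when $j\le p_i-1-r$. The hypothesis ensures that $p_i-1\le2r$.

Let $n_0$ be the current number of vertices, so that $|P|\le n_0\le|P|M$. Add $n_0$ sinks, each reached from $t$ by an arc of weight $(1,\dots,1)$.

The set of path costs at a sink is $P$, so each sink contributes $\mathrm{opt}(P)$. The vertex $t$ contributes at most $|P|$, and every other vertex contributes 1. The vertices other than the sinks therefore contribute at most $2n_0$ in total. ◀

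### 3.4 Running Time

▶ **Theorem 10.** *Assume ETH. Fix $d\ge4$, $\rho\ge1$ and $\gamma\in(0,1]$. On simple acyclic graphs, no algorithm approximates $S^*_\varepsilon$ within a factor $\rho$ in either of the following cases:*

*(a) $\varepsilon$ is any fixed positive rational, the weights are in $\{0,1\}^d$, and the time is $2^{O((\log n)^{d-2-\gamma})}$;*

*(b) $\varepsilon\le\frac12$ is part of the input, the weights are in $\{1,2\}^d$, and the time is $2^{O((1/\varepsilon)^{d-2-\gamma})}n^{O(1)}$.*

**Proof.** Suppose that such an algorithm exists. Let $\omega=12\rho$, and fix a positive $\delta<\frac1{2(8\omega+2)^2}$. Apply Theorem 1 to a formula of size $\nu$. The numbers $R,c,K,N$ are now constants. Let $\zeta=\gamma/(8d^2)$.

If one side of the Label Cover instance has at most $\nu^{1-\zeta}$ vertices, we enumerate its labelings and choose the best label for each vertex of the other side. This decides the formula in time $2^{o(\nu)}$.

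Otherwise, both degrees are at most $\nu^{\zeta+o(1)}$. As in Section 2, we make the instance $(m,\Delta)$-regular, with
$$m\le\nu^{1+o(1)},\qquad\Delta\le\nu^{2\zeta+o(1)} .$$
We then build the set $P$ of Proposition 8. It has $O(m\Delta)$ points, and $\Lambda=\Theta(\Delta^2m^{1/(d-2)})$. In particular, $|P|$ and $T$ are polynomial in $\Lambda$.

In case (a), the coordinates are at most $2^{O(\Lambda)}$. Lemma 9 gives a graph with $\log n=O(\Lambda)$.

In case (b), we choose $\varepsilon=1/(20\Lambda)$. The coordinates are then polynomial in $\Lambda$. They are at least 3, and any two are within a factor $(1+\varepsilon)^{4\Lambda+2}\le e^{0.3}<\frac32$ of each other. The second form of Lemma 9 applies and gives $n=\Lambda^{O(1)}$.

In both cases, Propositions 4 and 8 and Lemma 9 yield:

- if the formula is satisfiable, then $\mathrm{opt}(P)\le4mK$, so $\rho S^*_\varepsilon\le12\rho\,n_0mK$;
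- otherwise $\mathrm{opt}(P)>\omega mK$, so $S^*_\varepsilon>12\rho\,n_0mK$.

The algorithm therefore decides the formula. Since $d-2-\gamma\ge1$, building the graph and running the algorithm take time $2^{O(\Lambda^{d-2-\gamma})}$. Finally,
$$\Lambda^{d-2-\gamma}=O\big(\Delta^{2d}m^{1-\gamma/d}\big)\le\nu^{4d\zeta+1-\gamma/d+o(1)}=\nu^{1-\gamma/(2d)+o(1)} .$$
This contradicts ETH. ◀

The theorem also holds for one-to-one queries, by taking any sink as the destination.

## 4 Slab: An Algorithm with the Same Exponent

We now show that the exponent $d-2$ in Theorem 10 cannot be increased. We treat each destination separately and denote by $P$ its set of Pareto costs. These sets have at most $(nC+1)^d$ elements. MC Dijkstra [13] computes them, with one path per cost, in time polynomial in the input size and $C$.

### 4.1 Slabs Are Almost Independent

Define the *scale* of an integer $x\ge1$ as $\sigma(x)=\lfloor\log_{1+\varepsilon}x\rfloor$, and let $\sigma(0)=-1$. For nonnegative integers $x$ and $y$,
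$$\sigma(x)\le\sigma(y)\ \Longrightarrow\ x\le(1+\varepsilon)y\ \Longrightarrow\ \sigma(x)\le\sigma(y)+1. \tag{4}$$
The *trace* of a point $p$ is $\mathrm{tr}(p)=(\sigma(p_2),\dots,\sigma(p_d))$. Two points are on the same *diagonal* if their traces differ by a multiple of $\mathbf 1=(1,\dots,1)$. Counting diagonals is the standard way of proving the size bound of [16]. Here the first coordinate is left out.

Set $L=2+\lfloor\log_{1+\varepsilon}(nC)\rfloor$. If all weights are in $\{1,\dots,C\}^d$, set instead $L=2+\lfloor\log_{1+\varepsilon}C\rfloor$. In the latter case, two coordinates of a cost are within a factor $C$ of each other. In both cases, $|\sigma(p_i)-\sigma(p_2)|<L$ for all $p\in P$ and all $i$. Hence $P$ meets at most
$$B=(2L)^{d-2}$$
diagonals.

Sort $P$ by the first coordinate, breaking ties arbitrarily. A *slab* is a set of consecutive points in this order. The next lemma says that all the covering a slab receives from outside can be replaced by $3B$ points.

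▶ **Lemma 11.** *If $O\subseteq P$ covers $P$, then every slab $D$ satisfies $\mathrm{opt}(D,P)\le|O\cap D|+3B$.*

**Proof.** For $X\subseteq P$, form $\mathrm{low}(X)$ by taking, on each diagonal meeting $X$, a point of $X$ of smallest trace. Ties are broken by the smallest first coordinate. Then $|\mathrm{low}(X)|\le B$.

Let $P^-$ and $P^+$ be the sets of points before and after $D$. Let $D^-$ and $D^+$ be the sets of points of $D$ covered by $P^-$ and by $P^+$, respectively. The other points of $D$ are covered by $O\cap D$.

Let $p\in D^+$ be covered by $q\in P^+$, and let $p'$ be the point of $\mathrm{low}(D^+)$ on the diagonal of $p$. We have $p'_1\le q_1\le(1+\varepsilon)p_1$ and $\mathrm{tr}(p')\le\mathrm{tr}(p)$. By (4), $p'$ covers $p$.

Now let $p\in D^-$, and let $p'$ be the point of $\mathrm{low}(D^-)$ on its diagonal. If their traces are equal, then $p'_1\le p_1$ and $p'$ covers $p$. Otherwise $\mathrm{tr}(p')+\mathbf 1\le\mathrm{tr}(p)$. Take $q\in P^-$ covering $p'$, and let $q'$ be the point of $\mathrm{low}(P^-)$ on the diagonal of $q$. By (4),
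$$\mathrm{tr}(q')\le\mathrm{tr}(q)\le\mathrm{tr}(p')+\mathbf 1\le\mathrm{tr}(p).$$
As $q'_1\le p_1$, the point $q'$ covers $p$.

Thus $D$ is covered by $O\cap D$ together with $\mathrm{low}(D^+)$, $\mathrm{low}(D^-)$ and $\mathrm{low}(P^-)$. ◀

### 4.2 Finding Small Covers

It remains to handle slabs whose optimum is $O(B)$. Exhaustive search would take time $|P|^{O(B)}$, which has an extra factor $\log n$ in the exponent. We avoid it by combining iterative reweighting [3, 4] with enumeration among few representative sets, an idea used for maximum coverage in [2].

▶ **Lemma 12.** *Given a nonempty set $D\subseteq P$ and an integer $\kappa\ge1$, one can either find at most $(d+1)\kappa$ points of $P$ covering $D$, or certify that $\mathrm{opt}(D,P)>\kappa$. The running time is $2^{O(\kappa\log(\kappa+1))}$ times a polynomial in the encoding length of $P$ and $\varepsilon$.*

**Proof.** Let $r=2+\lceil\log_2|D|\rceil$ and $F=(2\kappa)^dr^{d+1}+1$. For $q\in P$, let $X_i(q)=\{p\in D:(1+\varepsilon)p_i<q_i\}$. The points of $D$ missed by $q$ form the set $\bigcup_iX_i(q)$. For each fixed $i$, the sets $X_i(q)$ are nested.

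Give mass 1 to each point of $D$ and perform $F$ rounds. In a round, let $\mu$ be the current mass, normalized to total 1. Group the points $q\in P$ according to the vector
$$\big(\lfloor d\kappa F\cdot\mu(X_i(q))\rfloor\big)_{i\in[d]},$$
and keep one representative per group. Replacing a point by its representative uncovers a set of measure at most $1/(\kappa F)$. Hence, if $\mathrm{opt}(D,P)\le\kappa$, some $\kappa$-tuple of representatives misses measure at most $1/F$.

Try all these tuples, of which there are at most $(d\kappa F+1)^{d\kappa}$. If none misses measure at most $1/F$, report that $\mathrm{opt}(D,P)>\kappa$. Otherwise, record one such tuple and double the mass of the points it misses.

After $F$ rounds, the total mass is at most $(1+1/F)^F|D|\le e|D|$. So the set $Y(p)$ of rounds that miss a point $p$ has size at most $r$. This set is determined by the ranks of the numbers $(1+\varepsilon)p_i$ among the $i$-th coordinates of the at most $\kappa F$ recorded points. There are thus at most $(\kappa F+1)^d\le(2\kappa F)^d$ different sets $Y(p)$.

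The number of $(d+1)$-tuples of rounds contained in some $Y(p)$ is therefore at most
$$(2\kappa F)^dr^{d+1}<F^{d+1}.$$
So some $(d+1)$-tuple is contained in none of them, and the points recorded in its rounds cover $D$. We find it by enumeration.

The time is $(\kappa r)^{O(\kappa)}$ times a polynomial. The stated bound follows from $r^j\le j!\,e^r$ and $e^r=O(|D|^2)$. ◀

### 4.3 Slab Algorithm

Let $\kappa^*=(6d+9)B$. The procedure `Cover`$(D)$ applies Lemma 12 with $\kappa=1,\dots,\kappa^*$ and returns the first cover found. This cover has at most $(d+1)\,\mathrm{opt}(D,P)$ points. If no cover is found, the procedure *fails*, and then $\mathrm{opt}(D,P)>\kappa^*$.

▶ **Definition 13.** *Algorithm* Slab *scans $P$ in order. It adds each point to the current slab $D$ and calls* `Cover`$(D)$. *When the call fails, it outputs the cover found by the previous call together with the last point,* closes *the slab, and starts an empty one. At the end, it outputs the cover of the remaining slab, if this slab is nonempty.*

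A call on a single point never fails, so the algorithm is well defined.

▶ **Theorem 14.** *For every fixed $d\ge2$ and weights in $\{0,\dots,C\}^d$,* Slab *is a Pareto compatible $(d+2)$-approximation. Its running time is $2^{O(L^{d-2}\log L)}$ times a polynomial in the input size and $C$, with $L$ as defined in Section 4.1.*

**Proof.** The output covers $P$ and is a subset of $P$. It therefore gives a Pareto compatible $(1+\varepsilon)$-Pareto set. There are $|P|$ calls to `Cover`, so the time bound follows from Lemma 12.

A closed slab $D$ receives at most $(d+1)\kappa^*+1\le(d+1)\,\mathrm{opt}(D,P)$ points. The remaining slab also receives at most $(d+1)\,\mathrm{opt}(D,P)$ points. If no slab is closed, we are done.

Otherwise, let $g\ge1$ be the number of closed slabs, and let $O$ be a minimum cover of $P$. By Lemma 11, each closed slab contains at least $\kappa^*-3B=6(d+1)B$ points of $O$. Hence $6(d+1)Bg\le|O|$. There are at most $2g$ slabs, so Lemma 11 bounds the size of the output by
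$$(d+1)(|O|+6Bg)\le(d+2)|O| .$$
Summing over the destinations concludes the proof. ◀

For fixed $\varepsilon$ and $C$, we have $L=O(\log n)$. For positive weights, fixed $C$ and $\varepsilon\le\frac12$, we have $L=O(1/\varepsilon)$. This gives the two upper bounds of Table 1. If the weights are positive and both $\varepsilon$ and $C$ are fixed, Slab runs in polynomial time. The zero components in Theorem 10(a) are therefore necessary.

## 5 Conclusion

Under ETH, bounding the weights does not yield a polynomial-time constant approximation of $S^*_\varepsilon$ when $d\ge4$. For bounded integer weights, fixed $\varepsilon$ and every constant factor at least $d+2$, the best running time is $2^{(\log n)^{d-2\pm o(1)}}$, with or without Pareto compatibility. For four criteria, it lies between $n^{(\log n)^{1-o(1)}}$ and $n^{O(\log n\log\log n)}$.

Three questions remain. Our lower bound applies to factors below $d+2$, but we do not know whether the exponent increases as the factor approaches 1. For fixed $\varepsilon$, the best factor attainable in polynomial time is unbounded under ETH and is $O(\log\log n)$ by [3]; its exact growth is open. Finally, Slab relies on integer weights to list the Pareto sets, and we do not know whether the same running time is possible for arbitrary rational weights in $\{0\}\cup[1,C]$.

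## References

1. S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.
2. A. Badanidiyuru, R. Kleinberg and H. Lee. Approximating low-dimensional coverage problems. In *SoCG*, 2012. arXiv:1112.0689.
3. H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.
4. K. L. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.
5. I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing*, 39(4), 2009. arXiv:0805.2646.
6. W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 42, 2010.
7. B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 167, 2008.
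8. N. Hanusse, D. Ilcinkas and A. Lentz. Framing algorithms for approximate multicriteria shortest paths. In *ATMOS*, 2020. doi:10.4230/OASIcs.ATMOS.2020.11.
9. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
10. V. Koltun and C. H. Papadimitriou. Approximately dominating representatives. *Theoretical Computer Science*, 371, 2007.
11. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.
12. P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. In *COLT*, 2017. arXiv:1705.09517.
13. E. Q. V. Martins. On a multicriteria shortest path problem. *European Journal of Operational Research*, 16, 1984.
14. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.
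15. J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26, 2013.
16. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. In *FOCS*, 2000.
17. O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. In *FOCS*, 2008.
18. S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348, 2005.
19. *Ruling out constant-factor approximations for hitting lines and point guarding.* Preprint, arXiv:2612.45013.
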